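# Optimal Trade-offs in School Choice: The Worst-Case Frontier between Deferred Acceptance and the Boston Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

Deferred Acceptance (DA) is strategyproof, the classic Boston mechanism (BM) is designed to give students their top choices, and the adaptive Boston mechanism (ABM) is regarded as a compromise. We determine the optimal worst-case trade-off over *all* mechanisms. Incentives are measured by the degree of strategyproofness $r\in(0,1]$. Welfare is measured by the share of BM's top-$k$ assignments that a mechanism secures at every preference profile and every rank $k$, given truthful reports and lottery priorities. With $m$ equally large schools and as many seats as students, the best share is within constant factors of
$$F(m,r)=\frac1{1+rm}+\frac{\min\{2,\sqrt{2/r}\}}{\sqrt m}.$$
It equals $(1+o(1))F(m,r)$, uniformly in $r$, when first the size and then the number of the schools grow. In these markets DA is asymptotically optimal among strategyproof mechanisms, and a constant share is attainable exactly when $r=O(1/m)$. ABM is far from optimal: it secures a share of $O(1/\sqrt m)$, although its degree of strategyproofness is compatible with a constant share. Two new rules attain the frontier. One compensates students for listing schools that reject them, and the other delays students in proportion to the chances they have already had.

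## 1 Introduction

A school district that assigns seats from reported preferences usually wants two things. Families should be able to report honestly, and many children should end up near the top of their lists. We study how far these goals can be met together.

### 1.1 Three Mechanisms and Two Hierarchies

Mennle and Seuken (2014) compared BM, ABM, and DA by their rank distributions. Using dominance results, simulations, and data from Mexico City, they ranked BM first, ABM second, and DA third in student welfare. In incentives the order is reversed (Mennle and Seuken, 2021). They interpreted the gaps as a *cost of strategyproofness* and a *cost of partial strategyproofness*.

A comparison of three mechanisms cannot show whether these costs are necessary. A different strategyproof mechanism might do much better than DA. A slight relaxation of strategyproofness might recover most of BM's advantage. And ABM might be a poor compromise.

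### 1.2 Measuring the Trade-off

We keep both yardsticks of that work. A mechanism is *$r$-partially strategyproof* if truthful reporting is a dominant strategy for every student who values each school at most $r$ times as much as the school she ranks just above it. The case $r=1$ is strategyproofness. A mechanism has *guarantee* $\gamma$ if, at every profile and for every $k$, it assigns at least $\gamma$ times as many top-$k$ choices as BM does on the true preferences. We ask for the best guarantee at each $r$.

### 1.3 A Motivating Example

Consider 100 schools with $q$ seats each, and treat the students as a continuum. For $j=1,\dots,10$, there are $q$ students who rank $b_j$ first, and $9q$ students who rank $a$ first and $b_j$ second. BM assigns $11q$ first choices, whereas DA assigns $2.1q$.

Suppose that a mechanism treats the ten indices alike and gives $b_j$ with probability $f$ to those who rank it first. A student of the second kind obtains $a$ with probability at most $1/90$, and $b_j$ with probability at most $(1-f)/9$. If she values these schools at $1$ and $r$, and all others at nearly zero, then she is truthful only if $1/90+r(1-f)/9\ge rf$. Hence at most $(2+\frac1{10r})q$ first choices are assigned:

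| $r$ | $1$ | $1/2$ | $1/10$ | $1/90$ |
|---|---|---|---|---|
| Bound on first choices | $2.1q$ | $2.2q$ | $3q$ | $11q$ |

Halving $r$ gains almost nothing. The only reward for honesty is a chance at $a$, and $a$ has few seats.

### 1.4 Contributions

Our main result (Theorem 1) is that, with $m$ equally large schools and as many seats as students, the best guarantee is always within constant factors of $F(m,r)$. The formula is asymptotically exact when first the size and then the number of the schools grow. In that limit the frontier has four parts:

| Degree of strategyproofness | Best guarantee | Attained by |
|---|---|---|
| $1/2\le r\le1$ | $\sqrt{2/(rm)}$ | waiting rule (DA at $r=1$) |
| $m^{-1/2}\ll r\le1/2$ | $2/\sqrt m$ | waiting rule |
| $r=x/\sqrt m$, $x$ fixed | $(2+1/x)/\sqrt m$ | both rules together |
| $r\ll m^{-1/2}$ | $1/(1+rm)$ | compensated Boston rule |

The upper bound covers all randomized mechanisms, with no efficiency or symmetry assumption (Theorem 2). The matching mechanisms satisfy their incentive constraints exactly in finite markets, and they allow unequal capacities (Theorems 3 and 4). We then compare DA and ABM with the frontier (Propositions 1 and 2).

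These are worst-case results for lottery priorities. We do not require ex-post efficiency, and we do not claim it for the new mechanisms. Our error terms vanish slowly.

## 2 Related Work

Abdulkadiroğlu and Sönmez (2003) pointed out the manipulability of BM, and Featherstone (2011) formalized rank dominance. Ortega and Klein (2023) and Pritchard and Wilson (2023) study the rank distributions of particular mechanisms under uniformly random preferences. Mennle and Seuken (2013) trade incentives for welfare by mixing two mechanisms. They show that mixtures of DA and BM can fail to be partially strategyproof for every $r>0$.

The closest work is by Chakrabarty and Swamy (2014), who introduced simultaneous approximation of all top-$k$ counts. For unit capacities they achieve a factor close to 2 under lexicographic incentives, which correspond to $r\to0$. They prove lower bounds of $\Omega(\sqrt m)$ for specific mechanisms, and of $\Omega(\log\log m/\log\log\log m)$ for all deterministic strategyproof ones. Their idea of securing incentives with a small rank-dependent lottery is the ancestor of our compensation. We tie the compensation to the student's outcome under BM, which yields the optimal dependence on $r$.

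Filos-Ratsikas, Frederiksen, and Zhang (2014) found a $\sqrt m$ barrier for normalized cardinal welfare. It binds every ordinal mechanism, whereas ours is caused by incentives alone. The counting argument for Proposition 1 is in the style of their analysis and that of Bhalgat, Chakrabarty, and Khanna (2011).

Our waiting rule extends the eating procedure of Bogomolnaia and Moulin (2001). It resembles the Taiwan mechanism (Dur, Pathak, Song, and Sönmez, 2022), except that its deductions depend on probabilities instead of ranks. Eguchi (2026) shows that rank-dependent priorities, strategyproofness, and a stability condition force the outcome of DA. Echenique and Pereyra (2026) optimize incentive compatible assignments for a known continuum population with known utility representations. Computing rules from a sample of the reports is a standard device (see, e.g., Hashimoto, 2018).

## 3 Preliminaries

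**Settings.** There are $n$ students and a set $M$ of $m\ge2$ schools with capacities $q_j\ge1$, where $\sum_jq_j\ge n$. Let $q_0=\min_jq_j$ and $\lambda=n/q_0$, and assume $\lambda\ge1$. The *balanced setting* $(m,q)$ has $q_j=q$ and $n=mq$, so that $\lambda=m$. The *$h$-fold replica* of a setting multiplies $n$ and all capacities by $h$.

**Preferences.** Each student has a strict order $P\in\mathcal P$ over $M$, and $T_k(P)$ is the set of her top $k$ schools. Profiles are written $\mathbf P$. For $P:a_1\succ\dots\succ a_m$, let
$$U_r(P)=\{u\in\mathbb R_+^M:\ u(a_{l+1})\le r\,u(a_l)\text{ for all }l<m\}.$$

**Mechanisms.** A mechanism $\varphi$ maps profiles to nonnegative $n\times m$ matrices whose rows sum to 1 and whose $j$th column sums to at most $q_j$. Every such matrix is a lottery over deterministic assignments (Budish, Che, Kojima, and Milgrom, 2013). We write $c_k(\varphi,\mathbf P)$ for the expected number of students who receive one of their top $k$ choices.

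**Incentives.** A *rule* is a map $z:\mathcal P\to\mathbb R_+^M$, and $z_{[k]}(P)=\sum_{j\in T_k(P)}z_j(P)$. The rule is *complete* if $z_{[m]}\equiv1$. It is *$r$-truthful* if
$$u\cdot z(P)\ge u\cdot z(P')\qquad\text{for all }P,P'\text{ and all }u\in U_r(P).$$
This property holds for constant rules. It survives nonnegative linear combinations and decreases in $r$.

A mechanism is *$r$-partially strategyproof* if $P_i\mapsto\varphi_i(P_i,\mathbf P_{-i})$ is $r$-truthful for all $i$ and $\mathbf P_{-i}$. Mennle and Seuken (2021) first subtract the smallest utility, which gives the same notion because rows sum to 1. The supremum of the admissible $r$ is the *degree of strategyproofness*.

**Common School Choice Mechanisms.** All schools share one uniformly random priority order. In round $k$ of BM, each unassigned student applies to her $k$th choice, and schools fill their free seats permanently by priority. Under ABM, she applies instead to her best school that still has a free seat. Under DA with a common priority order, the students choose one after another.

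## 4 The Frontier between Incentives and Student Welfare

### 4.1 The Best Guarantee

**Definition 1 (Guarantee).** The *guarantee* of $\varphi$ is
$$g(\varphi)=\min_{\mathbf P,\,k}\ \frac{c_k(\varphi,\mathbf P)}{c_k(\mathrm{BM},\mathbf P)}.$$
Let $\Gamma(m,q,r)$ be the supremum of $g(\varphi)$ over all $r$-partially strategyproof mechanisms in the balanced setting $(m,q)$.

The denominator is at least $q_0$, and $k=m$ shows that $g\le1$. Throughout we write $\rho=\max\{r,1/2\}$, so that
$$F(\lambda,r)=\frac1{1+r\lambda}+\sqrt{\frac2{\rho\lambda}}.$$

**Theorem 1.**

1. *There are absolute constants $c,C>0$ such that $cF(m,r)\le\Gamma(m,q,r)\le CF(m,r)$ for all $m\ge2$, $q\ge1$, and $r\in(0,1]$.*
2. *There is a sequence $\varepsilon_m\to0$ such that, for all $m\ge 2$ and $r\in(0,1]$,*
$$(1-\varepsilon_m)F(m,r)\le\liminf_{q\to\infty}\Gamma(m,q,r)\le\limsup_{q\to\infty}\Gamma(m,q,r)\le(1+\varepsilon_m)F(m,r).$$

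*Proof.* Both upper bounds follow from Theorem 2 below, and the lower bound in part 2 is Theorem 4. For the lower bound in part 1, Proposition 1 gives $\Gamma=\Omega(m^{-1/2})$. This suffices when $r>2/5$. Otherwise Theorem 3 also gives $\Gamma=\Omega(1/(1+rm))$. ∎

For many large schools, the frontier is thus flat between $r=1/2$ and $r\approx m^{-1/2}$. No fixed relaxation of strategyproofness improves the guarantee by more than a factor $\sqrt2+o(1)$.

### 4.2 Limits for All Mechanisms

**Theorem 2.** *There is a sequence $\varepsilon_m\to0$ such that, for all $m\ge2$, $q\ge1$, and $r\in(0,1]$,*
$$\Gamma(m,q,r)\le\frac{1+\varepsilon_m}{1-1/(2\sqrt q)}\,F(m,r).$$
*If $r\ge1/2$, then $\Gamma(m,q,r)\le(1+\varepsilon_m)\sqrt{2/(rm)}$ for every $q$.*

*Proof Outline (formal proof in Appendix B).* By moving a school to the top of her list, a student can gain at most $1/r$ times her probability for the schools that it passes. Two markets like the one in Section 1.3 turn this into bounds on first choices. For $r$ of order $1/m$, first choices alone do not give the right constant. There we build a market in which serving many different later ranks uses up the seats that are needed for first choices.

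**Remark 1.** Giving up truthfulness does not escape this bound by more than a constant factor. In every balanced setting there is an i.i.d. prior over utility functions in $\bigcup_PU_r(P)$ with the following property. In every Bayes–Nash equilibrium of every mechanism, with arbitrary messages, the expected number of true first choices is $O(F(m,r))$ times the expected maximum possible number (see Appendix B).

## 5 Mechanisms on the Frontier

### 5.1 The Compensated Boston Rule

Given the priorities and the other reports, BM confronts a student with *deadlines* $d_j\in\{0,\dots,m\}$. She *wins* the first school $j$ that she lists in a position no later than $d_j$ (Lemma 3). She can gain by omitting hopeless schools in order to meet a deadline, so we pay her for listing them.

**Definition 2 (Compensated Boston Rule).** Fix $L\in\{1,\dots,m\}$ and deadlines $d_j\le L$. If the report $P$ wins a school $w$, let $D=d_w$. Otherwise let $D=L$ and $\mathbf 1_w=0$. Set
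$$y(P)=(1-r)\,\mathbf 1_w+r\,\mathbf 1_{T_D(P)}.$$

Thus $w$ has weight 1, and every other school listed up to the deadline of $w$ has weight $r$.

**Theorem 3.** *Fix a setting with $n\ge2$, and let $r\le2/5$.*

1. *Some $r$-partially strategyproof mechanism has guarantee at least $\frac29\cdot\frac1{1+r\lambda}$.*
2. *In the $h$-fold replica, some $r$-partially strategyproof mechanism has guarantee at least $\frac1{1+r\lambda}-o(1)$ as $h\to\infty$, uniformly in $r$.*

*Proof Outline (formal proof in Appendix C).* The rule $y$ is $r$-truthful. After scaling by $\beta$, the wins use at most a share $\beta$ of each school, and the compensation at most a share $\beta r\lambda$. It remains to hand out the unused probability without disturbing incentives. We add report-independent weights and truncate from the bottom of each list.

### 5.2 The Waiting Rule

For larger $r$, the seats are too few to pay for much compensation. We instead modify the cutoffs of a single lottery.

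**Definition 3 (Waiting Rule).** Fix cutoffs $t\in[0,1/2]^M$. Go down the list $P$, and give school $j$ the weight
$$v_j(P)=\big(t_j-s_j/\rho\big)_+,$$
where $s_j$ is the total weight of the schools ranked above $j$.

One can picture a student who consumes probability at unit speed until her school closes at time $t_j$. She must then wait for $1/\rho-1$ times the time she spent there. For $\rho=1$ nobody waits.

**Theorem 4.** *There is an absolute constant $C$ such that, for every setting and every $r\in(0,1]$, the $h$-fold replica admits an $r$-partially strategyproof mechanism with guarantee at least*
$$(1-C\lambda^{-1/8})\,F(\lambda,r)-o(1)\qquad(h\to\infty).$$

*Proof Outline (formal proof in Appendix D).* The waiting rule is $\rho$-truthful. A quadratic inequality shows that few schools can close early at market-clearing cutoffs. For $r$ near $\lambda^{-1/2}$, we run the compensated Boston rule for $\lambda^{3/8}$ rounds and the waiting rule on the remaining seats. The two guarantees then add up.

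## 6 Comparing the Common Mechanisms with the Frontier

### 6.1 Comparing DA with the Frontier

Let $\mathrm{OPT}_k$ be the largest number of top-$k$ choices in any assignment.

**Proposition 1.** *In every setting, at every profile, and for every $k$,*
$$c_k(\mathrm{DA},\mathbf P)\ge\max\Big\{\frac1\lambda,\ \sqrt{\frac2\lambda}-\frac4\lambda\Big\}\,\mathrm{OPT}_k.$$

The proof is in Appendix E. By Theorem 2, DA therefore has the asymptotically best guarantee, $(1+o(1))\sqrt{2/m}$, of all strategyproof mechanisms in balanced settings. This holds for every $q$.

Note also that $c_k(\mathrm{BM},\mathbf P)\ge\mathrm{OPT}_k/2$. Indeed, after round $k$ each student counted by $\mathrm{OPT}_k$ is assigned, or her school in the optimal assignment is full. So in balanced settings, the best rank approximation in the sense of Chakrabarty and Swamy (2014) is $\Theta(\min\{\sqrt m,1+rm\})$ under $r$-partial strategyproofness. Under strategyproofness it is $(1+o(1))\sqrt{m/2}$.

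### 6.2 Comparing ABM with the Frontier

**Proposition 2.** *In the balanced setting $(m,q)$, we have $g(\mathrm{ABM})=O(m^{-1/2})$. The degree of strategyproofness of ABM is at most $1/(m-1)$. For $m\ge10$ it is also $O(e^{-cq})$, where $c>0$ is an absolute constant.*

The proof is in Appendix E. By Theorem 3, a mechanism with at least ABM's degree of strategyproofness can always have a constant guarantee. For fixed $m\ge10$ and $q\to\infty$, it can even have guarantee $1-o(1)$. In this limit, the welfare that ABM loses relative to BM is not a necessary cost of its incentives.

## 7 Conclusion

We have determined, for balanced settings, how much of BM's rank distribution can be guaranteed at each degree of strategyproofness. In the worst case, the cost of strategyproofness is real and no mechanism asymptotically beats DA. Mild relaxations help little, and most of BM's welfare becomes available only when $r$ falls below about $1/m$. An administrator who accepts such weak incentives can obtain a far better guarantee than ABM provides. The exact constants for small schools and $r<1$ remain open, as does the frontier under ex-post efficiency.

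# APPENDIX

## A Auxiliary Lemmas

**Lemma 1 (Swaps).** *Let $x$ be an $r$-truthful rule.*

*(a) If $P$ and $P'$ agree in their first $l$ positions, then $x(P)$ and $x(P')$ agree on these $l$ schools.*

*(b) Let $P$ have $a,b$ in positions $l,l+1$. If $P'$ agrees with $P$ before position $l$ and has $b$ in position $l$, then $x_b(P')\le x_b(P)+x_a(P)/r$.*

*(c) If $P'$ ranks $b$ first, then $x_b(P')\le x_b(P)+\frac1r\sum_{a\succ_Pb}x_a(P)$ for every $P$.*

*Proof.* Let $u^k$ give utility $r^s$ to the $s$th choice under $P$ for $s\le k$, and zero to all other schools. In (a), $u^k\in U_r(P)\cap U_r(P')$ for all $k\le l$. Hence $u^k\cdot x(P)=u^k\cdot x(P')$, and (a) follows by induction on $k$.

For (b), apply $r$-truthfulness with $u^{l+1}$, cancel the first $l-1$ terms by (a), and drop the term with $x_a(P')\ge0$.

For (c), move $b$ up one position at a time and apply (b). By (a), each school has its original probability just before it is passed. Also by (a), all lists that start with $b$ give the same probability for $b$. ∎

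The *truncation* $\bar z$ of a rule $z$ is defined by $\bar z_{[k]}(P)=\min\{1,z_{[k]}(P)\}$ for all $k$. It satisfies $0\le\bar z\le z$ entrywise.

**Lemma 2 (Truncation).** *If $z$ is $r$-truthful and $z_{[m]}\ge1$ everywhere, then $\bar z$ is complete and $r$-truthful.*

*Proof.* Completeness is immediate. Let $u\in U_r(P)$, and let $a$ be the school at which the cumulative weight of $z(P)$ first reaches 1. Then $u'=(u-u(a))_+$ lies in $U_r(P)$, and
$$u\cdot\bar z(P)=u(a)+u'\cdot z(P)\ge u(a)+u'\cdot z(P')\ge u(a)+u'\cdot\bar z(P')\ge u\cdot\bar z(P').\qquad∎$$

**Lemma 3 (BM).** *Fix the priority order, and run BM on any set of students.*

*(a) For each student $i$ there are deadlines $d_j$, independent of her report, such that she receives the first school $j$ that she lists in a position at most $d_j$.*

*(b) Removing $i$ lowers the number of top-$k$ assignments by 0 or 1. It lowers it by 0 if $i$ does not receive a top-$k$ choice.*

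*(c) Let $C\subseteq M$, and let $(G_c)_{c\in C}$ be disjoint sets of students. Suppose that the members of $G_c$ rank $c$ among their top $k$ and above the rest of $C$. Then BM assigns at least $\sum_{c\in C}\min\{q_c,|G_c|\}$ top-$k$ choices.*

*Proof.* (a) Until $i$ is accepted, the others fare as in the run without $i$. In that run, let $d_j$ be the last round in which $j$ would accept an application from $i$, or 0 if there is none. School $j$ has a free seat at the end of each earlier round, so it would accept her then as well.

(b) BM scans the student–school pairs in order of rank and then priority. It accepts a pair if the student is unassigned and the school has a free seat. Compare the runs with and without $i$ after each pair. We claim that their only difference is one of the following:

- (A) the run with $i$ has one additional unassigned student;
- (B) the run with $i$ has one seat fewer left at one school.

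Initially (A) holds, with $i$ as the additional student. In state (A), the runs diverge only when the additional student is accepted, which gives (B). In state (B), they diverge only when the run without $i$ fills the additional seat, which gives (A).

The numbers of assigned students are equal in (A). In (B), the run with $i$ has one more. State (B) cannot occur before $i$ is accepted. Stopping after the pairs of rank $k$ proves (b).

(c) If $c$ is full after round $k$, count its $q_c$ students. Otherwise count the members of $G_c$, who are by then all assigned to $c$ or outside $C$. Nobody is counted twice. ∎

## B Proof of Theorem 2

Let $\varphi$ be $r$-partially strategyproof with guarantee $\gamma$. Since $\gamma\le1$ and $F(m,r)\ge m^{-1/2}$, we may assume that $m$ is large. Unspecified parts of lists are fixed arbitrarily.

**Step 1 (a common list, for $r\ge1/2$).** Relabeling the students at random preserves incentives and does not lower the guarantee. So in this step we may assume that equal reports receive equal lotteries.

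Let $K=\lceil\sqrt{2rm}\rceil$ and $m'=m-K$. For each $j\le K$, let $q$ students rank $b_j$ first. The other $m'q$ students all report one list $a\succ b_1\succ\dots\succ b_K\succ\cdots$.

A student who switches to this list receives each school with probability at most $1/m'$. By Lemma 1(c), a student who ranks $b_j$ first therefore receives it with probability at most $(1+j/r)/m'$. So $\varphi$ assigns at most $q\big(1+\frac{K(K+3)}{2rm'}\big)$ first choices, while BM assigns at least $Kq$. Hence
$$\gamma\le\frac1K+\frac{K+3}{2rm'}=\big(1+O(m^{-1/2})\big)\sqrt{\frac2{rm}}.$$

**Step 2 (random profiles).** In the next two steps we specify groups whose masses sum to $m$. Each student independently joins a group of mass $s$ with probability $s/m$, and draws her list from that group's distribution. Let $\mu$ be the resulting measure on $\mathcal P$, of total mass $m$, and let
$$x(P)=\frac1n\sum_i\mathbb E\,\varphi_i(P,\mathbf P_{-i}).$$
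The rule $x$ is complete and $r$-truthful. It satisfies $\int x_j\,d\mu\le1$ for all $j$, and $\mathbb E\,c_k(\varphi,\mathbf P)=q\int x_{[k]}\,d\mu$.

The size $N$ of a group of mass 1 has mean $q$ and variance at most $q$. Hence
$$\mathbb E\min\{q,N\}=q-\tfrac12\mathbb E|N-q|\ge\eta q,\qquad\text{where }\eta=1-\tfrac1{2\sqrt q}.$$
If groups $(G_c)_{c\in C}$ of mass 1 satisfy the hypothesis of Lemma 3(c), it follows that
$$\gamma\eta\,|C|\le\int x_{[k]}\,d\mu.\tag{1}$$

**Step 3 (dispersed second choices).** Let $K=\lceil\sqrt m\rceil$ and $m'=m-K$. For each $j\le K$, a group of mass 1 ranks $b_j$ first and receives it with probability $f_j$. A group of mass $m'/K$ reports $P^j:a\succ b_j\succ\cdots$. By Lemma 1(b),
$$f_j\le x_{b_j}(P^j)+x_a(P^j)/r.\tag{2}$$
The capacities give $x_{b_j}(P^j)\le K/m'$ and $\sum_jx_a(P^j)\le K/m'$. Moreover, $\int x_{[1]}\,d\mu\le1+\sum_jf_j$. So (1) yields
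$$\gamma\eta\le\frac1K+\frac K{m'}+\frac1{rm'}=\big(1+O(m^{-1/2})\big)\Big(\frac2{\sqrt m}+\frac1{rm}\Big).$$

**Step 4 (many ranks at once).** Let $H$ be the largest integer with $3H^{H+1}\le\sqrt m$. Then $H\to\infty$ as $m\to\infty$. Take schools $a,b_1,\dots,b_H$ and disjoint sets $C_1,\dots,C_H$ of further schools with $|C_s|=H^{s+1}$. Put $S=H+\sum_s|C_s|\le\sqrt m$ and $m'=m-S$. There are three kinds of groups.

- The *crowd* has mass $m'$ and reports $a\succ b_1\succ C_1\succ b_2\succ C_2\succ\dots\succ b_H\succ C_H\succ\cdots$. Each block $C_s$ is ordered independently and uniformly at random. Let $k_s$ be the position of $b_s$.
- For each $s$ and each $c\in C_s$, a *stage-$s$ group* of mass 1 draws its first $k_s-1$ choices like the crowd, and lists $c$ in position $k_s$.
- For each $s$, a *first-choice group* of mass 1 ranks $b_s$ first.

Let $p_s$ be the average probability that a stage-$s$ student receives her school $c$. Every other top-$k_s$ assignment is of one of two kinds. It is at one of the $k_s$ schools in $\{a,b_1,\dots,b_s\}\cup C_1\cup\dots\cup C_{s-1}$, or it goes to a first-choice group or an earlier stage. These assignments have mass at most
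$$k_s+H+\sum_{s'<s}|C_{s'}|\le1+s+H+4H^s\le7H^s.$$
By (1) with $C=C_s$, we get $p_s\ge\gamma\eta-7/H$.

Let $e_s$ be the mass of $b_s$ that the crowd receives. Take a random crowd list and move its $(k_s+1)$th choice into position $k_s$. The first $k_s$ positions are then distributed as for a random stage-$s$ student. The crowd receives at most $|C_s|$ from $C_s$, so Lemma 1(b) gives $m'p_s\le|C_s|+e_s/r$. Therefore
$$e_s\ge rm'(\gamma\eta-\epsilon),\qquad\text{where }\epsilon=7/H+S/m'=O(1/H).$$

Everyone outside the first-choice groups ranks $a$ first. So (1) with $k=1$ and $C=\{b_1,\dots,b_H\}$ gives $\gamma\eta H\le1+\sum_s(1-e_s)$. Substituting the bound on $e_s$ and rearranging,
$$\gamma\eta\le\frac1{1+rm'}+\frac1H+\epsilon=\frac1{1+rm}+O(1/H).$$

**Step 5 (combining the bounds).** For $r\ge1/2$, use Step 1. For $r<1/2$ and $rm\ge\sqrt H$, use Step 3 together with $\frac1{rm}\le\frac{1+H^{-1/2}}{1+rm}$. For $rm<\sqrt H$, use Step 4, whose error term is then $O(H^{-1/2})/(1+rm)$. The theorem follows with $\varepsilon_m=O(H^{-1/2})$. ∎

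*Proof of Remark 1.* The claim is trivial for bounded $m$. Otherwise use the prior of Step 3, and fix one utility function in $U_r(P)$ for each list $P$ that occurs. For $P^j$, choose utility 1 for $a$, utility $r/2$ for $b_j$, and at most $r/m$ for all other schools.

Let $x$ be the equilibrium lottery of each type, averaged over students. Type $P^j$ could imitate the type that ranks $b_j$ first, so $f_j\le x_{b_j}(P^j)+2x_a(P^j)/r+2/m$. Using this in place of (2) bounds the ratio in question by $O(1/(rm)+m^{-1/2})$. The ratio is also at most 1, so it is $O(F(m,r))$. ∎

## C Proof of Theorem 3

**Lemma 4.** *For $r\le2/5$, the compensated Boston rule is $r$-truthful.*

*Proof.* Let $u\in U_r(P)$, and let $u_l$ be the utility of the $l$th choice under $P$. Let $(w,D)$ and $(w',D')$ belong to $P$ and to a misreport. Treat winning nothing as a worst outcome with utility zero.

*Case 1: $w'$ is better than $w$.* Let $l$ be the true position of $w'$. Since $P$ does not win $w'$, we have $l>d_{w'}=D'\ge1$. We also have $D'\le D$: either $D=L$, or $D$ is at least the true position of $w$. The misreport gives weight 1 to $w'$ and weight $r$ to $D'-1$ other schools. Its payoff is at most
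$$u_l+r\sum_{s<D'}u_s\le r\sum_{s\le D'}u_s\le u\cdot y(P).$$

*Case 2: $w'=w$.* Then $D'=D$, and $T_D(P)$ is a best set of $D$ schools.

*Case 3: $w'$ is worse than $w$.* Then $u(w')\le ru(w)$. Since $w\in T_D(P)$, we have $\sum_{s>D}u_s\le\frac r{1-r}u(w)$. The misreport therefore loses at least $\big((1-r)^2-\frac{r^2}{1-r}\big)u(w)$, which is nonnegative for $r\le2/5$. ∎

**Proof of part 1.** Draw a priority order and a uniformly random set of $s=\lfloor n/2\rfloor$ *active* students. Put $p=s/n\in[1/3,1/2]$ and $\beta=(1-p)/(1+pr\lambda)$.

Run BM on the active students alone. Each active student $i$ receives the truncation of $\beta y(P_i)+(q_j/n)_{j\in M}$, where $y$ uses her deadlines and $L=m$. The active students use at most
$$\beta q_j+\beta rs+pq_j\le(\beta+\beta pr\lambda+p)\,q_j=q_j$$
of school $j$. Every other student receives the lottery that is proportional to the remaining capacities. This is feasible, because at least $n-s$ units of capacity remain.

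An inactive student's report is ignored. An active student faces a complete $r$-truthful rule, by Lemmas 2, 3(a), and 4. So the mechanism is $r$-partially strategyproof.

By Lemma 3(b), removing a random one of $t$ students preserves, in expectation, at least a share $1-1/t$ of BM's top-$k$ assignments. Iterating, the run on the active students has at least $p\,c_k(\mathrm{BM},\mathbf P)$ of them in expectation. Each contributes at least $\beta$ to our mechanism. The guarantee is at least $p\beta\ge\frac29/(1+r\lambda)$. ∎

For part 2 and for Theorem 4, we measure seats in units of $q_0$ and put $\kappa_j=q_j/q_0\ge1$. Let $\mu$ be a measure on $\mathcal P$ of total mass $\lambda$. The *load* of a rule $z$ at school $j$ is $\int z_j\,d\mu$.

Draw $n$ lists independently from $\mu/\lambda$ and run BM. Let $q_0\omega_{jk}$ be the expected number of seats of $j$ that are filled in the first $k$ rounds. Put $B_k=\sum_j\omega_{jk}$. By symmetry, a given student receives $j$ as a top-$k$ choice with probability $\omega_{jk}/\lambda$. Note that $\omega_{jk}\le\kappa_j$.

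**Lemma 5 (From Rules to Mechanisms).** *Let $\gamma\in[0,1]$. Suppose that, in every replica and for every $\mu$, some $r$-truthful rule $z$ has loads at most $\kappa_j$ and satisfies*
$$\int\min\{1,z_{[k]}\}\,d\mu\ge\gamma B_k\qquad\text{for all }k.$$
*Then the $h$-fold replica has an $r$-partially strategyproof mechanism with guarantee at least $\gamma-o(1)$, uniformly in $r$.*

*Proof.* Let $\delta=n^{-1/8}$, and let $h$ be large.

*Completing the rule.* Consider the vectors $\xi\in[0,1]^M$ for which the truncation of $z+\xi$ has loads at most $(1+\delta)\kappa_j$. They form a compact set that contains 0. Choose one with the largest sum.

The total load is at most $\lambda\le\sum_j\kappa_j$, so the constraint of some school $j$ is slack. Raising $\xi_j$ raises no other load, so $\xi_j=1$. By Lemma 2, the truncation $x$ of $z+\xi$ is complete and $r$-truthful. It satisfies $x_{[k]}\ge\min\{1,z_{[k]}\}$. Fix one such $x$ for each $\mu$.

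*The mechanism.* Order the students at random.

1. The first $\lceil\sqrt n\rceil$ students form the *sample*. Each receives the lottery proportional to the capacities. Let $\mu$ be $\lambda$ times the empirical distribution of their reports, and take the corresponding $x$.
2. The next $\lfloor(1-\sqrt\delta)n\rfloor$ students are *candidates*. One after another they receive $x(P_i)$, as long as every school has at least one unit of capacity left.
3. Everyone not yet served receives the lottery proportional to the remaining capacities.

The outcome is feasible. No student's report affects the step in which she is served. Her report does not affect her lottery in steps 1 and 3, or the rule that she faces in step 2. So the mechanism is $r$-partially strategyproof.

*Welfare.* The set $\mathcal P$ is fixed and finite. By Chebyshev's inequality, with probability $1-o(1)$, uniformly over profiles, the empirical distributions of the sample and of the candidates are both within $\delta$ of that of $\mathbf P$ in $\ell_1$-distance. Assume this event.

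Serving the sample and all candidates uses at most
$$\lceil\sqrt n\rceil+(1-\sqrt\delta)\big((1+\delta)q_j+2\delta n\big)\le q_j-1$$
of school $j$, because $q_j\ge n/\lambda$. So all candidates are served in step 2. They receive at least $\gamma q_0B_k-o(n)$ top-$k$ choices.

After relabeling, an independent draw of $n$ lists from $\mu/\lambda$ differs from $\mathbf P$ in $o(n)$ lists in expectation. By Lemma 3(b), changing one list changes BM's top-$k$ count by at most 1. Hence $q_0B_k\ge c_k(\mathrm{BM},\mathbf P)-o(n)$. Since $c_k(\mathrm{BM},\mathbf P)\ge n/\lambda$, the lemma follows. ∎

**Proof of part 2.** Consider the deadlines of one student, given a random priority order and $n-1$ independent lists from $\mu/\lambda$. Cap these deadlines at $L$, and let $y^L$ be the expectation of the resulting compensated Boston rule. It is $r$-truthful by Lemma 4. It gives weight 1 to the student's school under BM whenever that school is among her top $L$.

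With $\beta=1/(1+r\lambda)$, the load of $\beta y^L$ at $j$ is at most $\beta\kappa_j+\beta r\lambda\le\kappa_j$. For $z=\beta y^m$, the quantity $\min\{1,z_{[k]}(P)\}$ is at least $\beta$ times the probability that $P$ receives a top-$k$ choice under BM. So Lemma 5 applies with $\gamma=\beta$. ∎

## D Proof of Theorem 4

**Lemma 6.** *The waiting rule is $\rho$-truthful, and $v_{[m]}\le1/2$. If $j\in T_k(P)$, then $v_{[k]}(P)\ge\rho t_j$. If $j$ is ranked first, then $v_{[1]}(P)=t_j$.*

*Proof.* School $j$ changes the running total from $s$ to $s+(t_j-s/\rho)_+$. This number lies between $\rho t_j$ and $\max\{s,t_j\}$, which gives the bounds.

Fix $u\in U_\rho(P)$. For a list of some of the schools, let $V(s)$ be the payoff when the running total starts at $s\ge0$. This function is continuous and piecewise linear.

*Claim: If the list is in true order and starts with $a$, then the slopes of $V$ lie in $[-u(a)/\rho,\,0]$.*

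By induction on the length, the continuation payoff after $a$ has slopes $\sigma\in[-u(a),0]$. Where $a$ gets no weight, $V$ has slope $\sigma$. Elsewhere its slope is $-u(a)/\rho+(1-1/\rho)\sigma$, which lies in $[-u(a)/\rho,-u(a)]$. This proves the claim.

We now show, by induction on the number of schools, that the true order is optimal for every $s$. Let $a$ be the best school. If a list starts with $a$, the induction hypothesis suffices. If it starts with $b\ne a$, we may sort the remainder, which gives $(b,a,\text{rest})$. We compare this list with $(a,b,\text{rest})$.

Put $A=(t_a-s/\rho)_+$ and $B=(t_b-s/\rho)_+$. Listing $b$ first loses $X=\min\{A,B/\rho\}$ of $a$ and gains $Y=\min\{B,A/\rho\}$ of $b$. The running total changes by $Y-X$. By the claim, the payoff from the rest has slopes in $[-u(a),0]$. So listing $b$ first gains at most
$$u(a)\big(-X+\rho Y+(X-Y)_+\big).$$
If $X\ge Y$, this equals $u(a)(\rho-1)Y\le0$. If $X<Y$, it equals $u(a)(\rho Y-X)$, and $\rho Y=\min\{\rho B,A\}\le X$. Thus $(a,b,\text{rest})$ is at least as good, and the induction hypothesis completes the step. ∎

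**Lemma 7.** *Let $\mu$ have mass $\lambda$, and let $\kappa'_j\ge0$ for all $j$. There are cutoffs at which the waiting rule has loads at most $\kappa'_j$ and, for all $\alpha\in[0,1]^M$ and $\theta\in[0,1/2]$,*
$$\sum_j\alpha_j\kappa'_jt_j\ \ge\ \theta\sum_j\alpha_j\kappa'_j-\frac{\rho\lambda\theta^2}2.$$

*Proof.* The loads $\ell_j(t)$ are continuous in $t$. By Brouwer's theorem, there is a $t$ such that each $t_j$ is the projection of $t_j+\kappa'_j-\ell_j(t)$ onto $[0,1/2]$. Since $t_j=0$ implies $\ell_j=0$, we have $\ell_j\le\kappa'_j$, with equality if $t_j<1/2$. Hence $(t_j-\theta)(\kappa'_j-\ell_j)\ge0$, and
$$\sum_j\alpha_j\kappa'_j(t_j-\theta)\ge\int\sum_j\alpha_jv_j\,(t_j-\theta)\,d\mu.$$
Fix a list and put $Z=\sum_j\alpha_jv_j$. If $v_j>0$, then $\rho\ge1/2$ gives
$$t_j=v_j+\frac{s_j}\rho\ge\frac1\rho\Big(\frac{\alpha_jv_j}2+\sum_{j'\succ j}\alpha_{j'}v_{j'}\Big).$$
Multiplying by $\alpha_jv_j$ and summing gives $\sum_j\alpha_jv_jt_j\ge Z^2/(2\rho)$. The integrand is therefore at least $Z^2/(2\rho)-\theta Z\ge-\rho\theta^2/2$. ∎

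**Proof of Theorem 4.** By enlarging $C$, we may assume that $\lambda$ is large. Put $\beta=1/(1+r\lambda)$. If $r\le\lambda^{-5/8}$, then $\beta\ge\lambda^{-3/8}/2$. In this case $\beta=(1-O(\lambda^{-1/8}))F(\lambda,r)$, and Theorem 3 suffices. So let $r>\lambda^{-5/8}$, which implies $\beta\le\lambda^{-3/8}$. We fix $\mu$ and verify the hypothesis of Lemma 5.

**Step 1 (a base rule).** We distinguish two cases.

- *Case I: $r>\lambda^{-3/8}$.* The base rule $z^0$ gives weight $1/\lambda$ to each of the top two schools.
- *Case II: $r\le\lambda^{-3/8}$.* The base rule is $z^0=\beta y^L$ with $L=\min\{m,\lfloor\lambda^{3/8}\rfloor\}$. Note that $rL\le1$.

In both cases $z^0$ is $r$-truthful, has total weight at most $1/2$, and has loads at most $\kappa_j$. Its load at $j$ is also at most $\beta\kappa_j+e_j$ for numbers $e_j\ge0$ with $\sum_je_j\le\lambda^{3/8}$. Indeed, the total load in Case I is 2, and the total compensation in Case II is at most $\beta r\lambda L\le L$.

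Let $a_k=(1-\beta)\min\{k,2\}$. In Case I we have
$$\int z^0_{[k]}\,d\mu\ge a_k.\tag{3}$$
In Case II, fix the deadlines and let $k\le L$. If $D\ge\min\{k,2\}$, the student receives compensation at that many positions. Otherwise she wins her first choice. Either way,
$$y_{[k]}\ge r\min\{k,2\}+(1-2r)\,\mathbf 1[w\in T_k].$$
For $k>L$, she either wins a school or has $D=L$, so $y_{[k]}\ge rL$. Since $\beta r\lambda=1-\beta$, it follows that
$$\int z^0_{[k]}\,d\mu\ge\begin{cases}a_k+(1-2r)\beta B_k&\text{if }k\le L,\\(1-\beta)L&\text{if }k>L.\end{cases}\tag{4}$$

**Step 2 (adding the waiting rule).** Let $\kappa'_j$ be the capacity that $z^0$ leaves at $j$. Take $v$ from Lemma 7 and put $z=z^0+v$. This rule is $r$-truthful, has loads at most $\kappa_j$, and has total weight at most 1.

Fix $k$ and write $V_k=\int v_{[k]}\,d\mu$. Apply Lemma 6 to the school that a student receives under BM, and take expectations. This gives
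$$V_1\ge\sum_j\omega_{j1}t_j\qquad\text{and}\qquad V_k\ge\rho\sum_j\omega_{jk}t_j.$$
Set $\alpha_j=\omega_{jk}/\kappa_j$ and $W=\sum_j\alpha_j\kappa'_j$. Then $\omega_{jk}\ge\alpha_j\kappa'_j$, and $W\ge(1-\beta)B_k-\lambda^{3/8}$.

Let $0<a\le\lambda^{3/8}$. Use Lemma 7 with $\theta=\sqrt{2a/(\rho\lambda)}$ if $k=1$, and with $\theta=\sqrt{2a/\lambda}/\rho$ if $k\ge2$. Both values are at most $1/2$ for large $\lambda$. We obtain
$$a+V_1\ge\sqrt{\frac{2a}{\rho\lambda}}\,W,\qquad a+V_k\ge\sqrt{\frac{2a}\lambda}\,W\quad(k\ge2).\tag{5}$$

**Step 3 (adding the guarantees).** We first show that
$$a_k+V_k\ge\big(1-O(\lambda^{-1/8})\big)\sqrt{\frac2{\rho\lambda}}\,B_k.\tag{6}$$
If $B_k<\sqrt\lambda/4$, this holds because $a_k\ge1/2$. Otherwise $W\ge(1-O(\lambda^{-1/8}))B_k$, and (6) follows from (5) with $a=a_k$. For $k\ge2$ this uses $2\ge1/\rho$.

In Case I we have $\beta\le\lambda^{-5/8}=O(\lambda^{-1/8})F(\lambda,r)$. So (3) and (6) give
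$$\int z_{[k]}\,d\mu\ge\big(1-O(\lambda^{-1/8})\big)F(\lambda,r)\,B_k.$$
In Case II with $k\le L$, the same bound follows from (4) and (6).

Finally, consider Case II with $k>L$. Then $L=\lfloor\lambda^{3/8}\rfloor$, and we put $a=(1-\beta)L$. If $B_k<\sqrt\lambda/4$, then $a=\Omega(\lambda^{-1/8})B_k$. Otherwise (5) gives $a+V_k=\Omega(\lambda^{-5/16})B_k$. Since $F(\lambda,r)=O(\lambda^{-3/8})$, (4) shows that $\int z_{[k]}\,d\mu\ge F(\lambda,r)B_k$ for large $\lambda$.

Lemma 5 now proves the theorem. ∎

## E Proofs of Propositions 1 and 2

**Proof of Proposition 1.** The first $q_0$ students receive their first choices, which gives the bound $1/\lambda$.

Fix an assignment in which a set $S$ of $K=\mathrm{OPT}_k$ students receive top-$k$ choices. After $t$ students have chosen under DA, the full schools contain at most $t$ seats. So at most $t$ members of $S$ find their school from the fixed assignment full. The next student therefore receives a top-$k$ choice with probability at least $K/n-t/(n-t)$.

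Let $x=\sqrt{2/\lambda}$, $\theta=x/(1+x)$, and $\tau=\lfloor\theta n\rfloor$. We have $\tau/n\ge\theta-1/\lambda$ and $\theta\ge x-2/\lambda$. Hence $(\tau-q_0)/n\ge x-4/\lambda$, and there is nothing more to prove if $\tau<q_0$. Otherwise, summing over $q_0\le t<\tau$ gives
$$c_k(\mathrm{DA},\mathbf P)\ge q_0+(\tau-q_0)\frac Kn-\frac{\theta^2n}{2(1-\theta)}\ge(\tau-q_0)\frac Kn,$$
because $\theta^2/(1-\theta)\le2/\lambda$. ∎

**Proof of Proposition 2.**

*The guarantee.* Let $m$ be large, $K=\lceil\sqrt m\rceil$, and $G=\lfloor(m-1)/K\rfloor$. Let $q$ students rank $a'$ first. Split the others into $K$ groups of at least $Gq$ students each. In group $j$, exactly $q$ students report $a\succ b_j\succ\cdots$, and the rest report $a\succ a'\succ b_j\succ\cdots$. By Lemma 3(c), BM assigns at least $Kq$ top-2 choices.

Under ABM, $a$ and $a'$ fill in round 1, and all remaining members of group $j$ apply to $b_j$ in round 2. A member receives $b_j$ only if she is among the first $2q$ of her group by priority. This has probability at most $2/G$. So ABM assigns at most $2q+2Kq/G$ top-2 choices, and $g(\mathrm{ABM})\le2/K+2/G=O(m^{-1/2})$.

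*The bound $1/(m-1)$.* Suppose that ABM is $r$-partially strategyproof. If everybody reports the same list $a\succ b\succ\cdots$, each student receives each school with probability $1/m$. A student who moves $b$ to the top receives it with certainty. Lemma 1(b) gives $1\le(1+1/r)/m$, that is, $r\le1/(m-1)$.

*The exponential bound.* Let $m\ge10$. Suppose that $3q$ students, including $i$, report $a\succ c\succ\cdots$, and that $(m-3)q$ students report $a'\succ b\succ\cdots$. By symmetry, $i$ receives $c$ with probability $1/3$.

If $i$ reports $a\succ b\succ c\succ\cdots$ instead, then she never receives $c$, because $c$ fills in round 2. Let $p$ be her probability for $b$ under this report. Lemma 1(b) gives $1/3\le p/r$, so $r\le3p$.

To receive $b$, she must be preceded in priority by at least $q$ applicants to $a$ and by fewer than $2q$ applicants to $a'$. Generate the priorities from independent uniform numbers in $[0,1]$, with smaller numbers first. If her number is below $0.3$, then at least $q$ of the other $3q-1$ applicants to $a$ must have numbers below $0.3$. Otherwise, fewer than $2q$ of the at least $7q$ applicants to $a'$ may have numbers below $0.3$. By Hoeffding's inequality, both events have probability $e^{-\Omega(q)}$. ∎
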